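# A log log Law for Online Out-of-Distribution Detection with Finite VC Classes and Public Calibration Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector that learns from its unlabeled input stream can be poisoned by that stream. We study this problem when the in-distribution (ID) inputs are i.i.d. and the OOD inputs are inserted by an adversary who knows the $m$ calibration points, all past decisions and even the future ID inputs. Let $\mathcal C$ be a finite class of rejection regions with VC and dual VC dimension at most $d$, and let $L=\log\log|\mathcal C|$. We construct a randomized, label-free online detector that controls the false discovery rate (FDR) at level $\alpha$ uniformly over time and competes with the best region in hindsight. If the OOD inputs among the first $n$ lie in a region of ID probability at most $1/(m+n)$, it misses $\widetilde O(L+L^2n/m)$ of them in expectation. Here $\widetilde O$ hides factors polynomial in $d$, $1/\alpha$ and $\log(m+n)$. The double logarithm is necessary: for VC dimension three, fixed $\alpha\le1/8$, $n\ge L$ and $m\ge nL$, the worst-case number of misses is $L$ up to powers of $\log(m+n)$. The detector is not computationally efficient.

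## 1. Introduction

A deployed model must decide, as each input arrives, whether that input comes from the distribution it was built for. Ma, Zou and Liu (2025) treat this task as online multiple testing. Their g-LOND algorithm turns a score function and a calibration set into decisions with FDR control. Its guarantee assumes nothing about the OOD inputs, which may even be designed by someone who holds the calibration set. This matters because calibration data are often public.

However, g-LOND fixes its score before testing, and its power analysis assumes that this score separates ID from OOD data. The right score depends on which OOD inputs arrive, so one would like to learn it from the stream. Learning puts the guarantee at risk. An adversary can teach the detector a region that avoids every calibration point and contains the coming ID inputs. This leads to the question of this paper: *what does it cost to learn the rejection region online, without labels, while keeping FDR control against arbitrary OOD inputs?*

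Two answers are familiar from neighboring problems. If decisions can be postponed, uniform convergence gives a cost that depends only on the VC dimension of the class $\mathcal C$ of candidate regions. In fully adversarial online learning, the cost can be of order $\log|\mathcal C|$ even for thresholds. We show that the answer here, for bounded VC dimension, is $\log\log|\mathcal C|$. For inputs of $D$ bits, this is the difference between $D$ and $\log D$.

Our contributions, all for i.i.d. ID inputs, are as follows.

1. For every finite class we construct a label-free online detector whose expected maximal false discovery proportion is at most $\alpha$. This holds against an adversary who knows everything except the detector's unused coin flips (Theorem 4.2).
2. We prove an oracle inequality for the number of missed OOD inputs. It depends on the class only through its VC dimension, its dual VC dimension and $\log\log|\mathcal C|$ (Theorem 5.1).
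3. We show that the double logarithm is needed at VC dimension three, even if the adversary cannot see the future (Theorem 6.1). With enough calibration data, the two bounds agree up to powers of $\log(m+n)$.

## 2. Related Work

**OOD Detection.** Fang et al. (2022) study when OOD detection is learnable from ID training data. Blanchard, Lee and Scott (2010) use an unlabeled test sample and obtain VC bounds. AdaDetect (Marandon et al., 2024) learns a score from a test batch and controls the FDR, provided the ID data are exchangeable given the OOD data. Goldwasser et al. (2020) allow arbitrary test examples in selective classification, again for a batch. Kloft and Laskov (2012) and Balachandran (2026) analyze the poisoning of detectors that learn from their own stream.

**FDR Control.** LOND is due to Javanmard and Montanari (2015). Versions for arbitrary dependence are given by Xu and Ramdas (2024) and Ma, Zou and Liu (2025). Fischer, Xu and Ramdas (2024) study the time-uniform criterion used here. These works take the p-values or e-values as given. We reuse the inequality behind LOND, which charges each false rejection the reciprocal of its rank among all rejections.

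**Learning under Adversarial Injections.** The closest model is that of Goel et al. (2023), in which adversarial examples are mixed into an i.i.d. stream, labels are revealed, and the learner may abstain. They handle every VC class when the distribution is known and the adversary cannot see the future. For an unknown distribution, Yu and Blanchard (2026) and Blanchard et al. (2026) handle every VC class against oblivious adversaries. Edelman and Goel (2026) handle adaptive adversaries under additional structure, such as finite certificate dimension. Our detector has a clean but public sample, receives no labels, and faces an adversary who sees the future.

**Techniques.** Lemma 3.4 is an asymmetric form of the halving argument (Littlestone, 1988; Helmbold, Littlestone and Long, 2000), phrased in the language of containers (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). Nets of doubly exponential size are standard in chaining. Our weight update resembles Winnow and online set cover (Alon et al., 2009). The lower bound uses the idea of broadcast encryption (Fiat and Naor, 1993), and encryption plays a related role in lower bounds for adaptive data analysis (Hardt and Ullman, 2014). The main new step is a reduction that uses a small sample to replace a class of size $N$ by one of size at most $\sqrt N$.

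## 3. Preliminaries

### 3.1. Out-of-Distribution Detection

Let $P$ be the unknown ID distribution on a space $\mathcal X$. A score $s$ and a threshold $u$ define a rejection region $\{x:s(x)<u\}$. We work directly with a finite class $\mathcal C$ of measurable regions, where $|\mathcal C|\ge4$, and put
$$L=\lceil\log_2\log_2|\mathcal C|\rceil .$$

The *dual VC dimension* is the largest $j$ such that some $j$ regions have all $2^j$ cells of their Venn diagram nonempty. Throughout, $d\ge1$ is an integer bounding both the VC dimension and the dual VC dimension. A class of VC dimension $v$ has dual VC dimension less than $2^{v+1}$ (Assouad, 1983). If $\mathcal X=\{0,1\}^D$, Sauer's lemma gives $L\le\log_2(dD)+O(1)$.

### 3.2. A Statistical Framework with Arbitrary OOD Inputs

The calibration points $Z=(Z_1,\dots,Z_m)$ and the ID inputs $Y_1,Y_2,\dots$ are i.i.d. from $P$. At time $t$ an adversary produces $X_t$ in one of two ways. It releases the next unused $Y_i$, in which case $t\in\mathcal H_0$, or it inserts any point of $\mathcal X$, in which case $t\in\mathcal H_1$.

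An *online detector* chooses $r_t\in\{0,1\}$ as a function of $Z$, $X_1,\dots,X_t$ and $U_1,\dots,U_t$, where the coins $U_t$ are independent and uniform on $[0,1]$. The value $r_t=1$ rejects $X_t$ as OOD. No labels are ever revealed.

**Definition 3.1 (Adversaries).** An *omniscient* adversary makes its choice at time $t$ using $P$, $Z$, the whole sequence $Y$, the coins $U_1,\dots,U_{t-1}$ and its own randomness. A *causal* adversary uses only $P$, $Z$, $X_1,\dots,X_{t-1}$ and its own randomness.

**Definition 3.2 (Error measures).** Let $R_n=\sum_{t\le n}r_t$. Define
$$\mathrm{FDP}(n)=\frac{\sum_{t\le n,\,t\in\mathcal H_0}r_t}{\max\{R_n,1\}},\qquad \mathrm{FP}(n)=\sum_{t\le n,\,t\in\mathcal H_1}(1-r_t),$$
and $\mathrm{FDR}(n)=\mathbb E\,\mathrm{FDP}(n)$.

As in Ma, Zou and Liu (2025), ID is the positive class, so $\mathrm{FP}(n)$ counts missed OOD inputs. The false positive rate $\mathrm{FPR}(n)$ is $\mathrm{FP}(n)$ divided by the number of OOD inputs up to time $n$. We write $\mathrm{FP}_C(n)$ for the number of those inputs that lie outside a region $C$.

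### 3.3. Containers

**Definition 3.3 (Container map).** Let $\mathcal V$ be a family of subsets of a finite set $\Omega$, and let $\tau\in(0,1)$. For $T\subseteq\Omega$, put $\mathcal V[T]=\{V\in\mathcal V:T\subseteq V\}$ and
$$\Gamma(T)=\{x\in\Omega:\ |\mathcal V[T\cup\{x\}]|>\tau\,|\mathcal V[T]|\}.$$

**Lemma 3.4.** *Suppose that $|\mathcal V|\le\tau^{-\kappa}$ and that $|V|\le\rho|\Omega|$ for all $V\in\mathcal V$.*

1. *Every container satisfies $|\Gamma(T)|\le(\rho/\tau)|\Omega|$.*
2. *Scan any sequence of points of one $V\in\mathcal V$. Start with $T=\emptyset$, and add the current point to $T$ whenever it lies outside $\Gamma(T)$. Then at most $\kappa$ additions occur.*
3. *If $S\subseteq V\in\mathcal V$, then $S\subseteq\Gamma(T)$ for some $T\subseteq S$ with $|T|\le\kappa$.*

### 3.4. The Container Detector

Fix $\alpha\in(0,1)$ and set
$$\lambda=24d^2,\qquad b=\Big\lfloor\frac m{L\lambda+1}\Big\rfloor,\qquad N_*=(b+1)^{12d\lambda^3},\qquad M=mN_*,$$
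$$\delta=\frac\alpha{2m},\qquad \theta_k=3\ln\frac{M(k+1)(k+2)}\delta,\qquad a_t=\frac{\alpha}{32\ln^2(t+2)} .$$

If $b=0$, the detector never rejects. Otherwise it forms $L\lambda+1$ disjoint calibration batches of size $b$ and holds one out, denoted $Y^{(0)}$. For $k\ge1$, let $Y^{(k)}=(Y_{(k-1)b+1},\dots,Y_{kb})$. For $k\ge0$, write $n_k(A)$ for the number of entries of $Y^{(k)}$ that lie in $A$.

An *atom* of a class is a nonempty cell of its Venn diagram. Within a stage of Algorithm 1, we identify each point with its atom and each set of atoms with its union. The size of such a set is its number of atoms.

> **Algorithm 1 (Preprocessing).** Start with $\mathcal C_0=\mathcal C$. For $i=0,1,\dots$, as long as $N:=|\mathcal C_i|\ge N_*$, run the following stage.
>
> 1. Put $\tau=N^{-1/(12d)}$, and let $\Omega_0$ be the set of atoms of $\mathcal C_i$.
> 2. For $j=0,\dots,\lambda-1$, build *layer* $(i,j)$:
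>    - Let $\mathcal V_1$ consist of those sets $(C\triangle C')\cap\Omega_j$, with $C,C'\in\mathcal C_i$, that have size at most $\tau^5|\Omega_j|$.
>    - For $r=1,2,3$, let $\Gamma_r$ be the container map of $\mathcal V_r$ on $\Omega_j$ with parameter $\tau$. Let $\mathcal V_{r+1}=\{\Gamma_r(T):T\subseteq\Omega_j,\ |T|\le\lambda^r\}$.
>    - Take an unused calibration batch. Let $\Omega_{j+1}$ be the union of $\Gamma_3(T)$ over all sets $T\subseteq\Omega_j$ of at most $\lambda^3$ atoms hit by this batch.
>    - Call $W=\Omega_j\setminus\Omega_{j+1}$ the *ring* of the layer.
> 3. Let $\nu$ be the average of the uniform distributions on the nonempty sets among $\Omega_0,\dots,\Omega_{\lambda-1}$. Choose, by a fixed rule, a maximal subclass $\mathcal C_{i+1}\subseteq\mathcal C_i$ whose distinct members satisfy $\nu(C\triangle C')>\tau^5/\lambda$.
>
> Denote the last class by $\mathcal C_J$, so that $|\mathcal C_J|<N_*$.

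**Lemma 3.5.** *Algorithm 1 has $J\le L$ stages. The rings of each stage partition $\mathcal X$. For every $i<J$ and $C\in\mathcal C_i$, there is $C'\in\mathcal C_{i+1}$ such that $(C\triangle C')\cap\Omega_j\in\mathcal V_1$ in every layer $(i,j)$.*

Lemmas 3.4 and 3.5 are proved in Appendix A.1. Together they cover any region by one member of $\mathcal C_J$ and at most $L\lambda$ pieces, each of which can be tracked online by containers. Algorithm 2 finds these containers without labels.

> **Algorithm 2 (Online decisions).** Divide time into consecutive blocks of length $b$. Block $k\ge1$ has two kinds of *experts*.
>
> - There is one expert for each layer $(i,j)$ and each set $I$ of at most $\lambda$ times in the block. It *fires* at time $t$ if all times in $I$ precede $t$, the set $T=\{X_s:s\in I\}$ lies in $\Omega_j$, and $X_t\in\Gamma_1(T)\cap W$. Its cost is $c_e=2\theta_k$.
> - There is one expert for each $C\in\mathcal C_J$. It fires if $X_t\in C$, and its cost is $c_e=2\theta_k+4n_0(C)$.
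>
> At the start of the block, set $w_e=\alpha/(32Mk(k+1)c_e)$. At each time $t$ of the block:
>
> 1. Compute $q_t=\min\{1,\sum_{e\text{ fires}}w_e\}$.
> 2. Declare $X_t$ to be OOD if $U_t\le q_t$.
> 3. Multiply the weight of each firing expert by $1+a_t(1-q_t)/c_e$.

A block has at most $L\lambda(b+1)^\lambda+N_*\le M$ experts.

## 4. FDR Control of the Container Detector

The adversary influences which containers are used, and we have no bound on their VC dimension in terms of $d$. Counting calibration points in a container therefore does not certify it. Algorithm 1 instead removes $\Omega_{j+1}$, a small set that captures almost all ID points of every container at once. The next lemma states this precisely.

**Lemma 4.1.** *There is an event $G$, determined by $Z$ and $Y$ and of probability at least $1-\delta$, on which the following hold.*

1. *For every $k\ge0$, every layer and every $V\in\mathcal V_2$ of that layer, $n_k(V\cap W)\le\theta_k$.*
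2. *For every $k\ge1$ and $C\in\mathcal C_J$, $n_k(C)\le2n_0(C)+\theta_k$.*

*On $G$, whatever the adversary does, each expert $e$ fires on at most $c_e$ ID inputs.*

The proof is in Appendix A.2. It leads to our first main result.

**Theorem 4.2.** *For every finite class $\mathcal C$, every $m\ge1$, every $P$ and every omniscient adversary, the container detector satisfies*
$$\mathbb E\Big[\sup_{n\ge1}\mathrm{FDP}(n)\Big]\le\alpha .$$

The proof is in Appendix A.3. In particular, the FDR is at most $\alpha$ at every fixed or data-dependent time.

**Remark 4.3.** The g-LOND algorithm also allows arbitrary dependence among the ID inputs. That cannot be retained when the region is learned. Let $\mathcal C$ consist of singletons and let $P$ be uniform on a huge set. If all ID inputs could equal a single draw from $P$, a repeated random OOD point would look exactly like a stream with no OOD inputs.

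## 5. FPR of the Container Detector

### 5.1. An Oracle Inequality

**Theorem 5.1.** *There is an absolute constant $c_0$ such that the following holds. Let $\mathcal C$ be finite, with VC and dual VC dimension at most $d$. Let $m,n\ge1$, $\Lambda=\ln((m+n)/\alpha)$ and $K=c_0d^{20}\Lambda^4/\alpha$. For every $P$ and every omniscient adversary, the container detector satisfies*
$$\mathbb E\,\mathrm{FP}(n)\le\mathbb E\min_{C\in\mathcal C}\big\{\mathrm{FP}_C(n)+K(m+n)P(C)\big\}+K\Big(L+\frac{L^2n}m\Big).$$

The proof is in Appendix A.4. The minimum is inside the expectation, so the competing region is chosen after seeing the stream and its labels. The detector does not know $n$. We have not optimized the power of $d$.

### 5.2. Asymptotic Property of the FPR

**Corollary 5.2.** *Fix $\alpha\in(0,1)$, $\beta\in[0,1)$ and $\gamma>0$. Consider a sequence of problems indexed by $n$, with $d,L\le n^{o(1)}$ and $n^{\beta+\gamma}\le m\le n$, in which at least $n^{1-\beta}$ of the first $n$ inputs are OOD. Suppose that some $C\in\mathcal C$ has $P(C)\le n^{-\beta-\gamma}$ and $\mathbb E\,\mathrm{FP}_C(n)=o(n^{1-\beta})$. Then $\mathrm{FPR}(n)\to0$ in probability.*

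Indeed, Theorem 5.1 gives $\mathbb E\,\mathrm{FP}(n)=o(n^{1-\beta})$, and Markov's inequality applies. Ma, Zou and Liu (2025) state a vanishing FPR for a given score with a known null distribution, independent observations and $\beta<1/2$. Here the null distribution is unknown, the OOD inputs are adversarial, and the useful region may be hidden among doubly exponentially many candidates.

## 6. Lower Bound

We first recall why no dependence on $|\mathcal C|$ arises offline. By the relative VC inequalities, with high probability every region with $P(C)\le1/m$ contains $O(d\Lambda)$ calibration points. Moreover, every region with that few calibration points contains at most $\Delta=O(d\Lambda(1+n/m))$ of $Y_1,\dots,Y_n$. Among the latter regions, take the one with the most stream inputs, and reject those inputs if there are at least $2\Delta/\alpha$ of them. The FDP is then at most $\alpha/2$. If all OOD inputs lie in a region with $P(C)\le1/m$, at most $2\Delta/\alpha$ are missed.

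No online detector has such a guarantee.

**Theorem 6.1.** *There is an absolute constant $c_1$ such that, for all $m,k\ge1$, some finite class $\mathcal C$ with VC dimension at most $3$ and $L\le c_1k\ln(m+k)$ has the following property. Let an online detector with $m$ calibration points satisfy $\mathrm{FDR}(k)\le\alpha$ for every $P$ and every causal adversary. Then there are a distribution $P$ and a causal adversary such that:*

1. *All OOD inputs occur by time $k$, and they always lie in a single (random) region $C\in\mathcal C$ with $P(C)\le2^{-(m+k)}$.*
2. *With probability at least $1-4\alpha-e^{-k/32}-1/(m+k)$, there are at least $k/8$ OOD inputs and none is rejected.*

The proof is in Appendix A.5. Each OOD input carries an encrypted description of the earlier ones, which later inputs can decrypt but earlier inputs cannot. Thus it looks like an ID input when it arrives. In hindsight, two OOD inputs determine the part of the region that precedes them, and this keeps the VC dimension bounded.

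Call an adversary *separable* if its OOD inputs up to time $n$ always lie in one region with $P(C)\le1/(m+n)$. For a given class, consider the minimax value of $\mathbb E\,\mathrm{FP}(n)$ against all $P$ and all separable adversaries. The competing detectors are those with $\mathrm{FDR}(t)\le\alpha$ for all $t$, all $P$ and all adversaries. Let $\Phi(L,m,n)$ be the supremum of this value over classes with VC dimension at most $3$ and $\log_2\log_2|\mathcal C|\le L$.

**Corollary 6.2.** *Fix $\alpha\le1/8$. There are constants $c,c'>0$ such that, for all integers $L\ge1$, $n\ge L$ and $m\ge nL$,*
$$\frac{cL}{\ln(m+n)}-3\ \le\ \Phi(L,m,n)\ \le\ c'L\ln^4(m+n).$$
*This holds whether the adversaries are taken to be causal or omniscient.*

**Corollary 6.3.** *There is a countable class of VC dimension at most $3$ for which the conclusion of Theorem 6.1 holds for every $m$ and $k$. For $\alpha<1/4$, no calibration size makes the worst-case FPR vanish on this class.*

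Both corollaries are proved in Appendix A.6.

## 7. Conclusion

With i.i.d. ID inputs, a rejection region can be learned online from a finite class, without labels and with FDR control, whatever the OOD inputs are. For bounded VC dimension, the price of public calibration data and immediate decisions is doubly logarithmic in the size of the class, and it cannot be removed in general. We do not know whether the factor $L^2$ in the calibration term, or the dependence on the dual VC dimension, is necessary. The construction enumerates very large families, so an efficient detector for specific score classes would need further ideas.

## A. Proofs

We repeatedly use the fact that a set of size $s$ has at most $(s+1)^\kappa$ subsets of size at most $\kappa$.

### A.1. Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* If $\mathcal V[T]$ is empty, so is $\Gamma(T)$. Otherwise,
$$\tau|\mathcal V[T]|\,|\Gamma(T)|\le\sum_{x\in\Omega}|\mathcal V[T\cup\{x\}]|=\sum_{V\in\mathcal V[T]}|V|\le\rho|\Omega|\,|\mathcal V[T]|,$$
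which gives part 1.

Adding a point outside $\Gamma(T)$ multiplies $|\mathcal V[T]|$ by at most $\tau$. While $T\subseteq V$, this number is at least one, so at most $\kappa$ additions occur. This proves part 2. For part 3, keep adding points of $S\setminus\Gamma(T)$ until there are none. ∎

*Proof of Lemma 3.5.* Consider a stage. By Sauer's lemma for the dual class,
$$|\Omega_0|+1\le N^d+2\le N^{2d}=\tau^{-\lambda}.$$
In each layer, $|\mathcal V_1|\le N^2\le\tau^{-\lambda}$ and $|\mathcal V_{r+1}|\le(|\Omega_0|+1)^{\lambda^r}$. Hence
$$|\mathcal V_r|\le\tau^{-\lambda^r},\qquad r=1,2,3. \tag{1}$$

Three applications of Lemma 3.4(1) give $|\Gamma_3(T)|\le\tau^2|\Omega_j|$. Since $N\ge N_*$, we have $\tau\le(b+1)^{-\lambda^3}$. Therefore
$$|\Omega_{j+1}|\le(b+1)^{\lambda^3}\tau^2|\Omega_j|\le\tau|\Omega_j|.$$
It follows that $|\Omega_\lambda|\le\tau^\lambda|\Omega_0|<1$. Thus $\Omega_\lambda$ is empty and the rings partition $\mathcal X$.

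Haussler (1995) proves that, in a class of VC dimension at most $d$, a family with pairwise distances exceeding $\varepsilon$ under a probability measure has size at most $e(d+1)(2e/\varepsilon)^d$. We have $e(d+1)\le(2e)^d$ and $\tau^{-1}\ge2^{\lambda^3}\ge4e^2\lambda$. Hence
$$|\mathcal C_{i+1}|\le(4e^2\lambda)^d\tau^{-5d}\le\tau^{-6d}=\sqrt N.$$
After $L$ square roots the size is at most $2<N_*$. So $J\le L$, and there are enough calibration batches.

By maximality, each $C\in\mathcal C_i$ has some $C'\in\mathcal C_{i+1}$ with $\nu(C\triangle C')\le\tau^5/\lambda$. The uniform distribution on each nonempty $\Omega_j$ has weight at least $1/\lambda$ in $\nu$. Hence $|(C\triangle C')\cap\Omega_j|\le\tau^5|\Omega_j|$. ∎

### A.2. Proof of Lemma 4.1

*Proof.* Fix $k\ge0$ and a layer $(i,j)$, and let $Z'$ be the batch assigned to that layer. Condition on the batches used earlier. They determine whether the layer is built and, if so, they determine $\Omega_j$, the families $\mathcal V_r$ and the maps $\Gamma_r$. The $2b$ entries of $Z'$ and $Y^{(k)}$ remain i.i.d.

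Let $\mathcal A$ be the family of sets $\Gamma_2(T)\setminus\Gamma_3(T')$, where $T,T'\subseteq\Omega_j$ consist of at most $\lambda^2$ and $\lambda^3$ atoms, respectively, hit by these $2b$ entries. This family depends only on the pooled sample, and
$$|\mathcal A|\le(2b+1)^{\lambda^2+\lambda^3}\le N_*.$$
Given the pooled sample, its division into $Z'$ and $Y^{(k)}$ is uniformly random. A set containing $s$ pooled entries contains no entry of $Z'$ with probability at most $2^{-s}$. So, except with probability at most $N_*2^{-\theta_k}$,
$$n_k(A)\le\theta_k\quad\text{for every }A\in\mathcal A\text{ containing no entry of }Z'. \tag{2}$$

Take any $V\in\mathcal V_2$. We apply Lemma 3.4(3) twice, using (1).

- There is a set $T$ of at most $\lambda^2$ atoms hit by $Y^{(k)}$ such that $\Gamma_2(T)$ contains every entry of $Y^{(k)}$ that lies in $V$.
- Since $\Gamma_2(T)\in\mathcal V_3$, there is a set $T'$ of at most $\lambda^3$ atoms hit by $Z'$ such that $\Gamma_3(T')$ contains every entry of $Z'$ that lies in $\Gamma_2(T)$.

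The set $A=\Gamma_2(T)\setminus\Gamma_3(T')$ belongs to $\mathcal A$ and contains no entry of $Z'$. By construction, $\Gamma_3(T')\subseteq\Omega_{j+1}$. Hence $A$ contains every entry of $Y^{(k)}$ that lies in $V\cap W$, and (2) gives $n_k(V\cap W)\le\theta_k$.

Next let $k\ge1$. The class $\mathcal C_J$ is independent of $Y^{(0)}$ and $Y^{(k)}$. For a fixed region with $P(C)=p$,
$$\mathbb E\,(3/2)^{n_k(C)-2n_0(C)}=\big[(1+p/2)(1-5p/9)\big]^b\le1.$$
By Markov's inequality and a union bound, part 2 fails for this $k$ with probability at most $N_*(2/3)^{\theta_k}$.

There are at most $L\lambda$ layers, and $L\lambda+1\le m$. Since $\ln(3/2)>1/3$, the total failure probability is at most
$$\sum_{k\ge0}Me^{-\theta_k/3}=\sum_{k\ge0}\frac\delta{(k+1)(k+2)}=\delta.$$

Finally, the ID inputs in block $k$ are at most $b$ consecutive terms of $Y$, with indices at most $kb$. They lie in at most two of $Y^{(1)},\dots,Y^{(k)}$. As $\theta_k$ is increasing, parts 1 and 2 show that each expert $e$ fires on at most $c_e$ of them. ∎

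### A.3. Proof of Theorem 4.2

*Proof.* Assume $b\ge1$, and put $Q_t=\sum_{s\le t}q_s$.

**Step 1: a pathwise bound.** Let $w_e^0$ be the initial weight of expert $e$, and let $g_{e,s}\ge0$ be its increase at time $s$. If $q_s=1$, no weight changes. Otherwise the firing weights sum to $q_s$. In both cases,
$$\sum_ec_eg_{e,s}\le a_sq_s.$$
Summing over the experts of all blocks, we also have $\sum_ec_ew_e^0\le\alpha/32$.

The number $q_t$ is at most the sum of $w_e^0+\sum_{s<t}g_{e,s}$ over the experts firing at time $t$. On $G$, expert $e$ fires at no more than $c_e$ times in $\mathcal H_0$. Since $Q_t$ is nondecreasing, on $G$ we obtain
$$\sum_{t\in\mathcal H_0}\frac{q_t}{1+Q_t}\le\frac\alpha{32}+\sum_{s\ge1}\frac{a_sq_s}{1+Q_s}.$$
Because $Q_s\le s$, the last sum is at most
$$\frac\alpha{32}\int_0^\infty\frac{dx}{(1+x)\ln^2(2+x)}\le\frac\alpha{32}\cdot\frac2{\ln2}\le\frac{3\alpha}{32}.$$
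Thus
$$\sum_{t\in\mathcal H_0}\frac{q_t}{1+Q_t}\le\frac\alpha8\quad\text{on }G. \tag{3}$$

**Step 2: passing to actual rejections.** Let $\mathcal G_t$ be generated by $Z$, $Y$, the adversary's randomness and $U_1,\dots,U_{t-1}$. The events $G$ and $\{t\in\mathcal H_0\}$ and the variables $q_t$ and $R_{t-1}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the decision $r_t$ is Bernoulli with mean $q_t$.

Since $1-q(1-e^{-1})\le e^{-q/2}$, the process $\exp(Q_t/2-R_t)$ is a supermartingale starting at one. By Ville's inequality, $\xi=\sup_{t\ge0}(Q_t/2-R_t)\ge0$ satisfies $\mathbb P(\xi>x)\le e^{-x}$. Hence $\mathbb E\xi\le1$. Also,
$$1+Q_t\le2+2R_{t-1}+2\xi\le2(1+\xi)(1+R_{t-1}). \tag{4}$$

If $r_t=1$ and $t\le n$, then $R_n\ge1+R_{t-1}$. Therefore
$$\sup_n\mathrm{FDP}(n)\le\sum_{t\in\mathcal H_0}\frac{r_t}{1+R_{t-1}}.$$
Conditioning each term on $\mathcal G_t$, and then using (3) and (4), gives
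$$\mathbb E\sup_n\mathrm{FDP}(n)\le\delta+\mathbb E\Big[\mathbf 1_G\sum_{t\in\mathcal H_0}\frac{q_t}{1+R_{t-1}}\Big]\le\delta+\frac\alpha8\,\mathbb E[2(1+\xi)]\le\alpha.\qquad∎$$

### A.4. Proof of Theorem 5.1

*Proof.* If $b=0$, then $m\le L\lambda$, and the claimed bound exceeds $n$ for large $c_0$. Assume $b\ge1$. All implied constants below are absolute.

We use the relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability at least $1-\delta$, every $C\in\mathcal C$ satisfies
$$n_0(C)-bP(C)\le2\sqrt{n_0(C)H},\qquad H=d\ln(2b+1)+\ln(4/\delta).$$
This implies $n_0(C)\le2bP(C)+4H$. Let $G'$ be the intersection of this event with $G$. Steps 1–3 take place on $G'$, for an arbitrary $C\in\mathcal C$ and a block $k\le\lceil n/b\rceil$.

**Step 1: the inputs on which one expert fires.** A weight increases only when it is below one, and then by a factor of at most two. So $w_e\le2$ always. Using $\ln(1+x)\ge x/2$ on $[0,1]$,
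$$\sum_{t\le n:\ e\text{ fires at }t}(1-q_t)\le\frac{2c_e}{a_n}\ln\frac2{w_e^0}=O\big(c_ed^7\Lambda^3/\alpha\big). \tag{5}$$
Here we used that $\ln M$ and $\theta_k$ are $O(d^7\Lambda)$, and that $c_e\le2\theta_k+4b$.

**Step 2: decomposing the region.** Lemma 3.5 gives a sequence $C=C_0,C_1,\dots,C_J$ with $C_i\in\mathcal C_i$. For layer $(i,j)$, with ring $W_{ij}$, put $E_{ij}=(C_i\triangle C_{i+1})\cap W_{ij}$. This set is contained in a member of the layer's family $\mathcal V_1$, and
$$C\triangle C_J\subseteq\bigcup_{i,j}E_{ij}. \tag{6}$$

By Lemma 3.4(3), the entries of $Y^{(0)}$ in $E_{ij}$ lie in one member of $\mathcal V_2$. Lemma 4.1(1) then gives $n_0(E_{ij})\le\theta_0$. Consequently $n_0(C_J)\le n_0(C)+L\lambda\theta_0$, and the expert $C_J$ has cost
$$O\big(bP(C)+Ld^9\Lambda\big).$$

**Step 3: covering one block.** For each layer, apply the scan of Lemma 3.4(2) to the block's inputs in $E_{ij}$, in order of arrival. At most $\lambda$ inputs are added to $T$. Every other input in $E_{ij}$ lies in $\Gamma_1(T)\cap W_{ij}$ for the current $T$. The expert indexed by this layer and by the times of the additions so far therefore fires on it. At most $\lambda+1$ experts arise in this way for each layer.

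By (6), all but at most $L\lambda^2$ of the block's inputs in $C$ are covered by the expert $C_J$ together with at most $L\lambda(\lambda+1)$ experts of cost $2\theta_k$. The total cost of these experts is $O(bP(C)+Ld^{11}\Lambda)$. By (5), the block contributes at most
$$O\big(d^7\Lambda^3bP(C)+Ld^{18}\Lambda^4\big)/\alpha$$
to the sum $\sum_{t\le n,\,X_t\in C}(1-q_t)$.

**Step 4: summing.** There are at most $1+n/b$ blocks, and $m/(2(L\lambda+1))\le b\le m$. Thus, for large enough $c_0$, on $G'$ and simultaneously for all $C\in\mathcal C$,
$$\sum_{t\le n,\,t\in\mathcal H_1}(1-q_t)\le\mathrm{FP}_C(n)+K(m+n)P(C)+\frac K2\Big(L+\frac{L^2n}m\Big).$$

The left side does not involve $C$. By conditioning on $\mathcal G_t$, its expectation equals $\mathbb E\,\mathrm{FP}(n)$. It is always at most $n$, and $G'$ fails with probability at most $2\delta\le1/m$. Minimizing over $C$ and taking expectations completes the proof. ∎

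### A.5. Proof of Theorem 6.1

*Proof.* In this proof, put $N=m+k$, $h=\lceil5\log_2N\rceil$ and $B=2^h$.

**Step 1: the class.** A point $x$ is a bit string consisting of a *name* $a(x)\in\{0,1\}^h$ followed by $2k$ *channels*. Channel $i$ contains a key $\mathrm{key}_i(x)\in\{0,1\}^{\ell_i}$ and a table with one entry $\mathrm{tab}_i(x)[a]\in\{0,1\}^{\ell_i}$ for each of the $B$ names. Define
$$\mathrm{read}_i(x,y)=\mathrm{tab}_i(x)[a(y)]\oplus\mathrm{key}_i(y).$$

For $1\le s\le k$, let $\pi_s(x)$ be the prefix consisting of the name and channels $1,\dots,k+s$, and let $D_s$ be its length. Set
$$\ell_1=\dots=\ell_k=h,\qquad \ell_{k+s}=D_1+\dots+D_{s-1}.$$
Then $D_1=h+kh(B+1)$ and $D_s\le(1+k(B+1))D_{s-1}$. So points have length $D=D_k=N^{O(k)}$.

A *chain* is a sequence $(u_1,\dots,u_j)$, with $0\le j\le k$, of prefixes $u_s\in\{0,1\}^{D_s}$ with distinct names, such that for all $r<s$:

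- (a) Among the $2k$ strings $\mathrm{read}_i(u_r,u_s)$ and $\mathrm{read}_i(u_s,u_r)$ with $i\le k$, exactly one is zero, namely $\mathrm{read}_r(u_r,u_s)$.
- (b) The string $\mathrm{read}_{k+r}(u_r,u_s)$ is the concatenation of $u_1,\dots,u_{r-1}$.

The region of the chain is $\bigcup_s\{x:\pi_s(x)=u_s\}$. A point of this region has a unique *rank*, the index $s$ with $\pi_s(x)=u_s$. Let $\mathcal C$ be the class of all regions of chains.

**Step 2: the VC dimension.** Take four points in the region of a chain $u$, and let $t$ be their largest rank. We show that they are not shattered.

Suppose first that at least three have rank $t$. These three share a name. Every region meets the set of points with this name in the empty set or in a set defined by one prefix. Among the three points, choose a pair with the shortest common prefix. Every region containing this pair contains the third point.

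Otherwise there are distinct points $x,y,z$ with $\mathrm{rank}(x)\le\mathrm{rank}(y)=s<\mathrm{rank}(z)$. Suppose that the region of a chain $u'$ contains $y$ and $z$. Their names differ, so their ranks in $u'$ differ. Every $\pi_r$ includes channels $1,\dots,k$. Condition (a), applied to both chains, therefore forces $y$ to have rank $s$ in $u'$ and $z$ to have a larger rank.

It follows that $u'_s=\pi_s(y)=u_s$. By (b), the concatenations of $u'_1,\dots,u'_{s-1}$ and of $u_1,\dots,u_{s-1}$ both equal $\mathrm{read}_{k+s}(y,z)$. So the region of $u'$ also contains $x$.

Hence the VC dimension is at most $3$. Sauer's lemma gives $|\mathcal C|\le(2^D+1)^3$, so $L=O(k\ln N)$.

**Step 3: the adversary.** Draw independent uniform strings $\omega_i(a)\in\{0,1\}^{\ell_i}$ for all channels $i$ and names $a$. Under $P_\omega$, a point has a uniform name $a$, keys $\omega_i(a)$, and independent uniform tables.

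The adversary draws independent labels $o_1,\dots,o_k$, each Bernoulli with mean $1/4$. It releases an ID input at time $t$ if $o_t=0$ or $t>k$.

Suppose that $t$ is the $s$-th time with $o_t=1$. The adversary draws a point from $P_\omega$. Call a name *unseen* if it belongs to none of this point, the calibration points and the earlier inputs. For each unseen name $a$, the adversary overwrites two table entries:
$$\mathrm{tab}_s[a]=\omega_s(a),\qquad \mathrm{tab}_{k+s}[a]=\omega_{k+s}(a)\oplus(u_1\cdots u_{s-1}).$$
It inserts the result as $X_t$ and sets $u_s=\pi_s(X_t)$. For each $\omega$, this is a causal adversary.

Let $E$ be the event that the names of the calibration points and of the first $k$ inputs are distinct, and that every string required to be nonzero in (a) is nonzero. Each such string is uniform, because it uses a table entry that was not overwritten. Thus
$$\mathbb P(E^c)\le\frac{N^2/2+k^3}B\le\frac1N.$$
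On $E$, the name of $u_s$ was unseen when $u_r$ was made, for every $r<s$. The overwritten entries then supply the zero in (a) and the identity in (b). So the $u_s$ form a chain.

Every prefix in a chain fixes the whole first table. The region of any chain therefore has $P_\omega(C)\le k2^{-hB}\le2^{-N}$.

**Step 4: the current label is hidden.** Probabilities now include the randomness of $\omega$. Condition on $Z$, $X_1,\dots,X_{t-1}$ and $o_1,\dots,o_{t-1}$, and let $s-1$ be the number of earlier OOD inputs.

Whatever $o_t$ is, $X_t$ starts as a fresh draw from $P_\omega$. Condition also on its name, its keys and the table entries that would not be overwritten. None of this information depends on $o_t$. It involves $\omega_i(a)$ only when $a$ has been seen, or when $i\in\{r,k+r\}$ for some $r<s$.

Hence the strings $\omega_s(a)$ and $\omega_{k+s}(a)$, for unseen $a$, are still independent and uniform. The remaining table entries are therefore independent and uniform under both values of $o_t$. We conclude that $o_t$ is independent of
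$$\mathcal F_t=\sigma(Z,\,X_1,\dots,X_t,\,U_1,\dots,U_t,\,o_1,\dots,o_{t-1}).$$

**Step 5: FDR control forces silence.** The decision $r_t$ is $\mathcal F_t$-measurable. For this step only, continue the sequence after time $k$ with fresh Bernoulli labels of mean $1/4$ and with $r_t=1$. The successive rejection times are stopping times. By Step 4, the labels $\zeta_1,\zeta_2,\dots$ at these times are i.i.d. with mean $1/4$. They are also independent of the first rejection time, and hence of the event $\{R_k>0\}$.

The running averages of the $\zeta_j$ form a reverse martingale. By Doob's maximal inequality, they all stay below $1/2$ with probability at least $1/2$. When they do and $R_k>0$, we have $\mathrm{FDP}(k)\ge1/2$. Averaging the FDR guarantee over $\omega$ gives
$$\alpha\ge\mathbb E\,\mathrm{FDP}(k)\ge\tfrac14\,\mathbb P(R_k>0).$$

By Hoeffding's inequality, $\sum_{t\le k}o_t<k/8$ has probability at most $e^{-k/32}$. So for some fixed $\omega$, the event
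$$E\cap\{R_k=0\}\cap\Big\{\sum_{t\le k}o_t\ge k/8\Big\}$$
has probability at least $1-4\alpha-e^{-k/32}-1/N$.

Finally, modify the adversary so that, if an insertion would violate the chain conditions, it releases only ID inputs from that time on. The modified adversary is causal and always satisfies part 1. It agrees with the original adversary on $E$, so it satisfies part 2. ∎

### A.6. Proofs of Corollaries 6.2 and 6.3

*Proof of Corollary 6.2.* A class of VC dimension at most $3$ has dual VC dimension at most $15$. Apply Theorems 4.2 and 5.1 with $d=15$. For a separable adversary, the minimum in Theorem 5.1 is at most $K$. Also $L^2n/m\le L$. This gives the upper bound.

For the lower bound, we may assume $c_1\ge2$. Put $k=\lfloor L/(c_1\ln(m+n))\rfloor\le n$. If $k\ge64$, apply Theorem 6.1. Its class has the allowed size. Its adversary is separable, because $2^{-(m+k)}\le1/(2m)\le1/(m+n)$. The probability in part 2 exceeds $1/3$, so $\Phi(L,m,n)\ge k/24$. In all cases $\Phi(L,m,n)\ge(k-64)/24$, which gives the claim with $c=1/(24c_1)$.

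The upper bound holds against omniscient adversaries, and the lower bound uses only causal ones. Both bounds therefore apply in both models. ∎

*Proof of Corollary 6.3.* Place the classes of Theorem 6.1, for all $(m,k)$, on disjoint domains and take their union. A shattered set lies in one region, and hence in one of these domains. So the union has VC dimension at most $3$. For given $m$ and $k$, apply Theorem 6.1 on the corresponding domain. As $k\to\infty$, this yields $\mathbb P(\mathrm{FPR}(k)=1)\ge1-4\alpha-o(1)$, uniformly in $m$. ∎
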